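# Compressive Interference Cancellation Beyond Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a compressive receiver that learns only after acquisition which of $e^H$ subspaces, each of dimension at most $K$, contains the interference. The signals of interest lie in a subset of the unit ball with Gaussian width at most $w$, where $w\ge1$. We show that with high probability a Gaussian matrix with
$$M=K+O\left(\frac{w^2}{\delta^2}+\frac{H}{\log(2+\delta^2H/w^2)}\right)$$
rows admits a linear filter for every one of these subspaces. The filter nulls the subspace exactly and preserves, to within $\delta$, the energy of each signal's component orthogonal to it. The overhead $M-K$ has the optimal worst-case order among all matrices and linear filters, provided that $H\ge\log(8K)$, $w$ exceeds an absolute constant, and $e^{-w^2/200}\le\delta\le1/6$. For sparse signals, we obtain the restricted isometry property (RIP) after cancellation in regimes where orthogonal projection of the same measurements provably fails.

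## I. Introduction

### A. Motivation

In compressive sensing (CS), unwanted components of a signal can be removed before any recovery takes place. Davenport, Boufounos, and Baraniuk [1] showed how to do this for interference supported on a known set $J$ of at most $K$ indices. Let $P$ be the orthogonal projection that nulls the corresponding columns of the measurement matrix $\Phi$. Their main theorem states that if $\Phi$ has the RIP of order $K+s$ with constants $(a,b)$, then $P\Phi_{J^c}$ has the RIP of order $s$ with constants $(a-(b-a)^2/(4a),\,b)$.

This guarantee covers every $J$ at once, so the hardware can be fixed before the interference is known. However, its hypothesis asks $\Phi$ to preserve the interference as accurately as the signal. For distortion $\delta$, the standard Gaussian bound calls for on the order of
$$\delta^{-2}(K+s)\log\frac{eN}{K+s}\tag{1}$$
measurements. In this paper we ask how much of this cost is needed when the interference is only going to be discarded.

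### B. Applications

A wideband monitor may have to reject many occupied channels, identified after sampling, in order to examine a few others. Suppose that $K=N^{1/2}$, $s=N^{1/8}$, and $\delta=N^{-1/8}$. Then (1) is of order $K^{3/2}\log N$, while our bound is $O(K)$.

Detection and classification in the compressive domain [2] depend on distances within a collection of templates or a manifold. Our main theorem covers these models as well, since it assumes neither sparsity nor orthogonality between signal and interference.

### C. Contrast to earlier cancellation results

The theorem of [1] was extended to stable embeddings of general sets in [2], and its constants were tightened by Chang and Wu [3]. The closest result to ours is due to Bandeira, Scheinberg, and Vicente [4], who showed that $P\Phi_{J^c}$ inherits the constants of $\Phi$ with no loss. This cannot be improved in general, because $P$ leaves the other columns unchanged when they are orthogonal to $\Phi_J$. When imposed for every $J$, their hypothesis is still the RIP of order $K+s$.

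Smaller Gaussian bounds are known for one support fixed in advance [4, 5]. For a family of $e^H$ subspaces, Gordon's embedding theorem [6] and a union bound give $M-K=O((w^2+H)/\delta^2)$. We remove the factor $\delta^{-2}$ from $H$ and gain a further logarithm by changing the filter. Null space conditions for partial recovery [4, 5] do not by themselves supply such a filter, since a matrix with the null space property need not be row equivalent to an RIP matrix [7].

Several of our tools come from earlier work. Small-ball estimates for singular values were used to absorb a large union bound by Wang [8]. Passing from test vectors at many scales to a whole set is a known chaining argument [9, 10]. Our packing arguments are modeled on [11].

### D. Contributions

We make four contributions: *(i)* we construct a filter that inverts $\Phi$ exactly on a small, adaptively chosen *guard subspace*; *(ii)* we prove the bound in the abstract for Gaussian matrices; *(iii)* we prove a matching worst-case lower bound in the range stated there; and *(iv)* in the sparse setting of [1], we show that for fixed $\delta$ and $s\ge2$ our filters attain the optimal order of $M$, which orthogonal projection of Gaussian measurements in general does not.

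## II. Compressive Sensing and Gaussian Embeddings

We acquire $y=\Phi x$, where $\Phi$ is $M\times N$. The matrix has the RIP of order $s$ with constants $0<a\le b$ if
$$a\|x\|^2\le\|\Phi x\|^2\le b\|x\|^2$$
for all $s$-sparse $x$. Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural, and $c,C$ denote positive absolute constants that may differ between statements.

The *Gaussian width* of a set $X$ is $w(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle$, with $g$ standard Gaussian. It does not increase under orthogonal projection. Put $h_k=k\log(eN/k)$. There are at most $e^{h_k}$ index sets of size at most $k$, and the $k$-sparse unit vectors have squared width at most $Ch_k$.

We use two published theorems.

**Theorem 1** (Talagrand [12]). *There is an absolute constant $C_0\ge1$ with the following property. Every nonempty bounded $Y\subset\mathbb R^n$ with $w(Y)\le w$ has subsets $Y_j$, $j\ge0$, with $\#Y_j\le2^{2^j}$ and*
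$$\sum_{j\ge0}2^{j/2}\operatorname{dist}(y,Y_j)\le C_0w\quad\text{for all }y\in Y.$$

**Theorem 2** (Larsen and Nelson [13]). *For $n\ge2$ and $n^{-0.4999}<\delta<1$, there are $n$ points in $\mathbb R^n$ such that any map into $\mathbb R^m$ preserving their squared distances within a factor $1\pm\delta$ has $m\ge c\delta^{-2}\log n$.*

We also use the following standard facts.

- **(F1)** If $f$ is $\kappa$-Lipschitz, then $\operatorname{Var}f(g)\le\kappa^2$ and $\Pr(|f(g)-\mathbb Ef(g)|>\kappa t)\le2e^{-t^2/2}$.
- **(F2)** If $B$ is a $D\times t$ standard Gaussian matrix, $t\le D$, and $v$ is a fixed unit vector, then $1/(v^*(B^*B)^{-1}v)$ has the law $\chi^2_{D-t+1}$.
- **(F3)** We have $\Pr(\chi^2_\nu\le\theta\nu)\le(e\theta)^{\nu/2}$. Each of the events $\chi^2_\nu\le\nu/2$ and $\chi^2_\nu\ge2\nu$ has probability at most $e^{-\nu/16}$.
- **(F4)** For a seminorm on an $m$-dimensional space, a ball of radius $R$ contains at most $(1+2R/\sigma)^m$ points at mutual distance at least $\sigma$.

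## III. Guarded Interference Cancellation

Suppose that $y=\Phi(x_S+x_I)$. The signal $x_S$ lies in a nonempty subset $X$ of the unit ball, and the interference $x_I$ lies in a subspace $V$ from a finite family $\mathcal V$. We say that $\Phi$ is *$\delta$-cancelling* for $(X,\mathcal V)$ if for every $V\in\mathcal V$ there is a linear map $F_V$ with
$$F_V\Phi V=\{0\},\qquad\left|\|F_V\Phi x\|^2-\operatorname{dist}(x,V)^2\right|\le\delta\quad\text{for all }x\in X.\tag{2}$$
For signals orthogonal to $V$, as in [1], the preserved quantity is $\|x\|^2$. The filter may depend on $\Phi$, $V$, and $X$, but not on $y$.

Projecting away $\Phi V$ leaves a smaller Gaussian matrix $G$. When $\mathcal V$ is very large, some of these matrices will distort $X$ badly. We will show that the damage can be repaired by correcting only a few directions. The first step bounds how much $G$ can shrink a fixed subspace.

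**Lemma 1.** *If $B$ is a $D\times t$ standard Gaussian matrix, $1\le t\le D/2$, and $0<\eta\le1/30$, then*
$$\Pr\left(\sigma_{\min}(B)<\eta\sqrt D\right)\le(30\eta)^{D/2}.$$

*Proof:* Take a $1/4$-net of the unit sphere in $\mathbb R^t$ with at most $9^t$ points. The norm of $(B^*B)^{-1}$ is at most twice the maximum of its quadratic form on the net. Put $\nu=D-t+1\ge D/2$. By (F2) and (F3), the probability is at most
$$9^t\Pr(\chi^2_\nu\le2\eta^2D)\le9^{D/2}(4e\eta^2)^{D/4}\le(30\eta)^{D/2}.\qquad∎$$

We now describe the correction. Let $G$ be $D\times n$, fix $0<\eta\le1/30$, and put
$$\kappa=\frac1{\eta\sqrt D}.$$
Let $L\subset\mathbb R^n$ be a $t$-dimensional subspace, with an orthonormal basis forming the columns of $U$. We call $L$ *admissible* if
$$t\le\eta^2D/2\quad\text{and}\quad\sigma_{\min}(GU)\ge\eta\sqrt D.$$
The zero subspace is admissible by convention. For admissible $L$, let $Q$ be the orthogonal projection onto $(GL)^\perp$ and define
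$$W_Ly=\left((GU)^\dagger y,\ \gamma Qy\right),\qquad\gamma^2=\frac{1-\|(GU)^\dagger\|_F^2}{D-t}.\tag{3}$$
The norm $\|W_Ly\|$ does not depend on the choice of $U$.

Since $\|(GU)^\dagger\|_F^2\le t\kappa^2\le1/2$, we have $0<\gamma^2\le2/D\le\kappa^2$. The two components of (3) act on the orthogonal subspaces $GL$ and $(GL)^\perp$. Hence $W_L$ is injective, and
$$\|W_L\|\le\kappa,\qquad\|W_L\|_F=1,\qquad W_LGU\alpha=(\alpha,0).\tag{4}$$
Thus $W_LG$ is an exact isometry on the guard subspace $L$. Taking $L=\{0\}$ gives a rescaled version of the projection filter of [1].

**Lemma 2.** *Let $G$ be a $D\times n$ standard Gaussian matrix. Let $(z_k)$ be a fixed finite or countable family in $\mathbb R^n$, with weights $\ell_k\ge m\ge1$ such that $\sum_ke^{-\ell_k}\le1$. With probability at least*
$$1-(30\eta)^{D/4}-e^{-m\eta^2D},$$
*there is an admissible $L$ such that*
$$\left|\|W_LGz_k\|-\|z_k\|\right|\le5\kappa\sqrt{\ell_k}\,\|z_k\|\quad\text{for all }k.\tag{5}$$

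*Proof:* Start from $L=\{0\}$. While $L$ is admissible and (5) fails, add the first violating $z_k$ to $L$. By (4), a vector in $L$ cannot violate (5), so each step raises the dimension by one. The procedure therefore stops within $r=\lfloor\eta^2D/2\rfloor+1$ steps. It succeeds unless it reaches an inadmissible subspace.

First fix a subspace $L$ and a unit vector $z=U\alpha+v$ with $v\perp L$. Condition on $G|_L$, and suppose that $L$ is admissible. The vector $Gv$ is independent of $G|_L$, so $\|W_LGz\|$ has the law of
$$f(g)=\left\|(\alpha,0)+\|v\|W_Lg\right\|.$$
By (4), $f$ is $\kappa$-Lipschitz and $\mathbb Ef^2=\|\alpha\|^2+\|v\|^2=1$. The variance bound in (F1) gives $|\mathbb Ef-1|\le\kappa$. Hence, for $\ell\ge1$,
$$\Pr\left(|f-1|>5\kappa\sqrt\ell\right)\le2e^{-8\ell}\le e^{-4\ell}.\tag{6}$$

Next fix a sequence $\mathbf k=(k_1,\dots,k_t)$ indexing linearly independent vectors, and let $L_i$ be the span of the first $i$ of them. Let $E_{\mathbf k}$ be the event that, for every $i\le t$, the subspace $L_{i-1}$ is admissible and $z_{k_i}$ violates (5) for $L_{i-1}$. The $i$-th condition is determined by $G|_{L_i}$. Conditioning successively and applying (6), we obtain
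$$\Pr(E_{\mathbf k})\le\prod_{i\le t}e^{-4\ell_{k_i}}.$$

Since $\sum_ke^{-4\ell_k}\le e^{-3m}$, the procedure takes $r$ steps with probability at most $e^{-3mr}\le e^{-m\eta^2D}$.

If it fails after $t<r$ steps, then for some $\mathbf k$ of length $t$, the event $E_{\mathbf k}$ occurs and $\sigma_{\min}(G|_{L_t})<\eta\sqrt D$. The probability of an intersection of two events is at most the geometric mean of their probabilities. By Lemma 1, all such failures together have probability at most
$$(30\eta)^{D/4}\sum_{t\ge1}\Big(\sum_ke^{-2\ell_k}\Big)^t\le(30\eta)^{D/4},$$
where we used $\sum_ke^{-2\ell_k}\le e^{-m}\le1/2$. ∎

By taking $\eta$ small, we can make the failure exponent in Lemma 2 much larger than $D$. This allows $\log\#\mathcal V$ to exceed the number of measurements by an unbounded factor.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $\mathcal V$ be a family of at most $e^H$ subspaces of $\mathbb R^N$, each of dimension at most $K$. Let $X$ be a subset of the unit ball with $w(X)\le w$, where $w\ge1$, and let $0<\delta<1$. Suppose that $\Phi$ has independent $\mathcal N(0,1/M)$ entries and*
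$$d:=M-K\ge C\left(\frac{w^2}{\delta^2}+\frac{H}{\log(2+\delta^2H/w^2)}\right).\tag{7}$$
*Then with probability at least $1-2e^{-d}$, the matrix $\Phi$ is $\delta$-cancelling for $(X,\mathcal V)$, with filters that satisfy*
$$\ker F_V=\Phi V,\qquad\|F_V\|_F^2=M,\qquad\|F_V\|\le e^{8(1+H/d)}\sqrt{M/d}.\tag{8}$$

*Proof:* We proceed in four steps.

*1) Parameters.* Put $u=\delta^2H/w^2$, $\lambda=1+H/d$, and $\eta=e^{-8\lambda}$. From (7) and the inequality $\log z\le\sqrt z$,
$$\frac{\delta^2d}{w^2}\ge C\left(1+\frac u{\log(2+u)}\right)\ge\frac C2\sqrt{2+u}.$$
Also from (7), $\eta^{-5}\le e^{40}(2+u)^{40/C}$. For a sufficiently large absolute $C$, we therefore have
$$\delta^2\eta^5d\ge10^6C_0^2w^2.\tag{9}$$

*2) Removing the interference.* Fix $V\in\mathcal V$ and put $D=M-\dim V\ge d$. Condition on $\Phi|_V$, which is almost surely injective. Let the columns of $R$ be an orthonormal basis of $(\Phi V)^\perp$. Since $\Phi|_{V^\perp}$ is independent of $\Phi|_V$, the map
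$$G=\sqrt M\,R^*\Phi|_{V^\perp}$$
is a standard Gaussian matrix with $D$ rows.

Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $Y=\Pi X$, so that $w(Y)\le w$. For an admissible $L\subset V^\perp$, set
$$F_V=\sqrt M\,W_LR^*.$$
Then $F_V\Phi x=W_LG\Pi x$, and (8) follows from (4) and the injectivity of $W_L$. It remains to choose $L$ so that $W_LG$ preserves squared norms on $Y$ to within $\delta$.

*3) Choosing the test vectors.* By (9), $\kappa w\le\delta/(1000C_0)$. Put $\tau_j=10\kappa2^{j/2}$. Let $j_0$ and $j_1$ be the largest integers with $\tau_{j_0}\le\delta/12$ and $\tau_{j_1}\le1$. Then $1\le j_0\le j_1$ and $\tau_{j_0}\ge\delta/17$.

Take the sets $Y_j$ from Theorem 1. Write $\hat v=v/\|v\|$, with $\hat0=0$. For $j\ge j_0$, let $Z_j$ consist of $Y_j$ together with the vectors
$$p-q\quad\text{and}\quad\widehat{p-q}\pm\widehat{p+q},\qquad p\in Y_j,\ q\in Y_{j-1}.$$
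Then $\#Z_j\le4\cdot2^{2^{j+1}}$. Give each member of $Z_j$ the weight $2^{j+2}$, listing a vector once for each level in which it occurs. These weights are allowed in Lemma 2, because $\sum_{j\ge1}4(2/e^2)^{2^{j+1}}<1$. The smallest weight is
$$m=2^{j_0+2}=\left(\frac{\tau_{j_0}}{5\kappa}\right)^2\ge10^{-4}\delta^2\eta^2D.$$

By (9), $m\eta^2D\ge d/\eta\ge\lambda d$. Also $30\eta\le e^{-4\lambda}$. Hence, except with probability $2e^{-\lambda d}$, Lemma 2 provides an admissible $L$ such that $A=W_LG$ satisfies
$$\left|\|Az\|-\|z\|\right|\le\tau_j\|z\|\qquad\text{for all }z\in Z_j,\ j\ge j_0.\tag{10}$$

*4) Chaining.* Fix $y\in Y$, and let $y_j$ be a nearest point of $Y_j$. By Theorem 1, $y_j\to y$ and
$$\sum_{j\ge1}\tau_j\|y_j-y_{j-1}\|\le\xi:=25C_0\kappa w\le\delta/40.$$
Write $\Delta(p,q)=\langle Ap,Aq\rangle-\langle p,q\rangle$.

For $j_0\le j\le j_1$ and $z\in Z_j$, (10) gives $|\Delta(z,z)|\le3\tau_j\|z\|^2$. Polarization then gives $|\Delta(\widehat{p-q},\widehat{p+q})|\le3\tau_j$ for $p\in Y_j$ and $q\in Y_{j-1}$. Since $\|y_j+y_{j-1}\|\le2$,
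$$|\Delta(y_j,y_j)-\Delta(y_{j-1},y_{j-1})|=|\Delta(y_j-y_{j-1},\,y_j+y_{j-1})|\le6\tau_j\|y_j-y_{j-1}\|.$$
Summing over $j_0<j\le j_1$, we find that $y'=y_{j_1}$ satisfies $|\Delta(y',y')|\le\delta/4+6\xi$. In particular, $\|Ay'\|\le2$.

For $j>j_1$ we have $\tau_j>1$, so (10) gives $\|A(y_j-y_{j-1})\|\le2\tau_j\|y_j-y_{j-1}\|$. Thus $v=y-y'$ satisfies $\|v\|\le\xi$ and $\|Av\|\le2\xi$. It follows that
$$|\Delta(y,y)|\le|\Delta(y',y')|+2|\Delta(y',v)|+|\Delta(v,v)|\le\frac\delta4+6\xi+10\xi+4\xi^2\le\delta.$$

This proves (2) for $V$. A union bound over $\mathcal V$ gives total failure probability at most $2e^{H-\lambda d}=2e^{-d}$. ∎

The identity $\|F_V\|_F^2=M$ means that independent white measurement noise has the same expected energy before and after filtering. The gain for worst-case noise is bounded by an absolute constant when $d\ge\max(K,H)$, and it may grow for smaller $d$.

We now return to the setting of [1].

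**Corollary 1.** *Let $K,s\ge1$, $K+s\le N$, and $0<\delta<1$. Suppose that $\Phi$ is Gaussian and*
$$M\ge K+C\left(\frac{h_s}{\delta^2}+\frac{h_K}{\log(2+\delta^2h_K/h_s)}\right).\tag{11}$$
*With probability at least $1-2e^{-(M-K)}$, every $J$ with $\#J\le K$ has a linear filter $F_J$ such that $F_J\Phi_J=0$ and $F_J\Phi_{J^c}$ has the RIP of order $s$ with constants $(1-\delta,1+\delta)$.*

*Proof:* Apply Theorem 3 to the $s$-sparse unit vectors and the coordinate subspaces of dimension at most $K$. Take $H=h_K$ and $w^2$ a constant multiple of $h_s$. ∎

For example, if $K=N/2$, $s=o(N)$, and $\delta$ is fixed, then $(1+o(1))K$ measurements suffice for all supports at once. With $s=2K_S$ and $\delta=1/3$, the recovery theorem of Candès [14] applies to the filtered measurements of any $K_S$-sparse signal supported off $J$.

The search for violating vectors may be expensive in general, but it is efficient in two useful cases. We measure cost in real arithmetic operations, including square roots.

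**Corollary 2.** *(a) If $X$ is finite, then Theorem 3 holds for any $w\ge1$ with $w^2\ge\log\#X$, and each filter can be computed in time polynomial in $M$, $N$, and $\#X$.*

*(b) If $K\ge(s/\delta)^{2+\epsilon}$ for a fixed $\epsilon>0$, then Corollary 1 holds, for a constant $C$ depending on $\epsilon$, with filters computable in time polynomial in $M$ and $N$.*

*Proof:* For (a), replace Steps 3 and 4 as follows. Test the vectors $\Pi x$, $x\in X$, all with weight $m=\delta^2\eta^2D/225$. By (9), $m\ge w^2$ and $m\eta^2D\ge\lambda d$, so Lemma 2 applies with the same failure bound. The relative error in (5) is $\delta/3$, which implies (2). The procedure has at most $M$ rounds, each consisting of basic linear algebra and one pass over $X$.

For (b), apply (a) to the $N^2$ vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$, with accuracy $\delta/s$ and $w^2=2\log(eN)$. The Gram matrix of $F_J\Phi_{J^c}$ is then entrywise within $\delta/s$ of the identity, and Gershgorin's theorem gives the RIP. Here
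$$u=\frac{(\delta/s)^2h_K}{w^2}\ge\frac{K^{\epsilon/(2+\epsilon)}}{2(1+\log K)}.$$
The required overhead, $C(h_K/u+h_K/\log(2+u))$, is therefore $O_\epsilon(h_K/\log(2+K))$. This is covered by (11), since $h_K/h_s\le K$. ∎

## IV. Optimality

We now compare our construction with the alternatives. First we allow an arbitrary matrix, even one designed for the given $X$ and $\mathcal V$, together with arbitrary linear filters.

**Theorem 4.** *There are absolute constants $c,w_0>0$ with the following property. Suppose that*
$$K\ge1,\qquad H\ge\log(8K),\qquad w\ge w_0,\qquad e^{-w^2/200}\le\delta\le1/6.$$
*Then there exist $N$, $X$, and $\mathcal V$ as in Theorem 3 such that every $\delta$-cancelling matrix for $(X,\mathcal V)$ satisfies*
$$M-K\ge c\left(\frac{w^2}{\delta^2}+\frac{H}{\log(2+\delta^2H/w^2)}\right).$$

*Proof:* Put $n_1=\lfloor e^{w^2/50}\rfloor$ and $n_2=\lfloor e^{H/2}\rfloor\ge2$. We work in the orthogonal sum $\mathbb R^K\oplus\mathbb R^{n_1}\oplus\mathbb R^{n_2+1}$.

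- In the first summand, take an orthonormal basis $f_1,\dots,f_K$. Let $E_i\subset\mathbb R^K$ be the hyperplane with normal $f_1+f_i$, for $1\le i\le K$.
- In the second, let $X_1$ be the set of normalized differences of the $n_1$ points from Theorem 2.
- In the third, take an orthonormal basis $e_0,\dots,e_{n_2}$. Put $\alpha=\min\{1,w/(4\sqrt H)\}$ and $X_2=\{e_0\}\cup\{(e_0\pm\alpha e_k)/2:1\le k\le n_2\}$.

Let $X=\{f_1\}\cup X_1\cup X_2$. Let $\mathcal V$ consist of the $E_i$ and the subspaces
$$V_{ij}=E_1\oplus\operatorname{span}(e_0+e_i-e_j),\qquad1\le i<j\le n_2.$$
These have dimension at most $K$, and $\#\mathcal V\le K+n_2^2/2\le e^H$. The expected largest absolute value of $n$ standard Gaussians is at most $\sqrt{2\log(2n)}$. Hence, for $w_0$ large enough,
$$w(X)\le2+2\sqrt{\log n_1}+\frac\alpha2\sqrt{2\log(2n_2)}\le2+0.3w+0.25w\le w.$$

Now let $\Phi$ be $\delta$-cancelling for $(X,\mathcal V)$.

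*The cost of $K$.* Since $\operatorname{dist}(f_1,E_i)^2\ge1/2>\delta$, the kernel of $F_{E_i}\Phi$ within $\mathbb R^K$ is exactly $E_i$. The $E_i$ intersect only in zero, so $\Phi$ is injective on $\mathbb R^K$. Thus every filter for a subspace containing $E_1$ factors through $\mathbb R^M/\Phi E_1$, which has dimension $M'=M-K+1$.

*The cost of $w$.* The map $F_{E_1}\Phi$ has rank at most $M'$ and preserves squared norms on $X_1$ within $1\pm\delta$. Our assumptions give $\delta>n_1^{-0.4999}$, so Theorem 2 yields
$$M'\ge cw^2/\delta^2.\tag{12}$$

*The cost of $H$.* Write $F_{ij}$ for the filter of $V_{ij}$, and define a seminorm on $\mathbb R^M/\Phi E_1$ by
$$p(y)=\max_{i<j}|\langle F_{ij}\Phi e_0,F_{ij}y\rangle|.$$
Let $\Pi_{ij}$ be the orthogonal projection onto $V_{ij}^\perp$. Applying (2) to the two vectors $(e_0\pm\alpha e_k)/2$ and subtracting, we get
$$\left|\langle F_{ij}\Phi e_0,F_{ij}\Phi e_k\rangle-\langle\Pi_{ij}e_0,\Pi_{ij}e_k\rangle\right|\le2\delta/\alpha.$$
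With $u=\delta^2H/w^2$, it follows that $p(\Phi e_k)\le1+2\delta/\alpha\le2+8\sqrt u$ for all $k\ge1$.

On the other hand, cancellation of $V_{ij}$ forces $F_{ij}\Phi(e_j-e_i)=F_{ij}\Phi e_0$. Since $\operatorname{dist}(e_0,V_{ij})^2=2/3$,
$$p(\Phi e_j-\Phi e_i)\ge\|F_{ij}\Phi e_0\|^2\ge2/3-\delta\ge1/2.$$
By (F4), $n_2\le(9+32\sqrt u)^{M'}$, and so
$$M'\ge cH/\log(2+u).\tag{13}$$

For $w_0$ large enough, (12) gives $M'\ge2$ and hence $M-K\ge M'/2$. Averaging (12) and (13) completes the proof. ∎

Next we show that the projection filter cannot replace ours in Corollary 1, however it is rescaled.

**Proposition 1.** *Let $\Phi$ be Gaussian, with $M>K\ge1$ and $N\ge CK$. With probability at least $1-e^{-K/4}-3e^{-(M-K)/16}$, there is a set $J$ of size $K$ for which any RIP constants of $P\Phi_{J^c}$, even of order one, satisfy*
$$\frac ba\ge\frac{K\log(N/K)}{8M}.$$

*Proof:* Scale the entries to have unit variance, write $\phi_i$ for the columns, and put $d=M-K$. Condition on $\phi_1$ and rotate so that it lies on the first coordinate axis. Let $J\subset\{3,\dots,N\}$ index the $K$ columns whose first entries are largest in magnitude. Write $g^*$ for the first row of $\Phi_J$ and $B$ for its other rows. Then $B$ is standard Gaussian and independent of $g$.

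Put $z=(B^*B)^{-1}g/(g^*(B^*B)^{-1}g)$. Then $g^*z=1$, so $\|P\phi_1\|^2\le\|\phi_1\|^2\|Bz\|^2$. By (F2), $\|g\|^2\|Bz\|^2$ has the law $\chi^2_d$. So does $\|P\phi_2\|^2$, because $\phi_2$ is independent of $P$. By (F3), except with probability $3e^{-d/16}$,
$$\frac{\|P\phi_2\|^2}{\|P\phi_1\|^2}\ge\frac{(d/2)\|g\|^2}{2M\cdot2d}=\frac{\|g\|^2}{8M}.$$

For $N/K$ large enough, a squared standard Gaussian exceeds $\log(N/K)$ with probability at least $2K/(N-2)$. The binomial Chernoff bound then gives $\|g\|^2\ge K\log(N/K)$, except with probability $e^{-K/4}$. ∎

In the example of Section I-B, with $M=O(K)$, projection therefore has $b/a\ge c\log N$ for some support. On the same matrix, our filters have $b/a\to1$ for all supports.

Finally, the example in Theorem 4 is not the sparse model, so we check that model separately by adapting the packing argument of [11].

**Proposition 2.** *Let $s\ge2$, $K\ge0$, and $K+s\le N$. Suppose that for every $J$ with $\#J\le K$ there is a linear $F_J$ such that $F_J\Phi_J=0$ and $F_J\Phi_{J^c}$ has the RIP of order $s$ with constants $(a,b)$. Then*
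$$M\ge\frac{(K+s)\log(eN/s)}{8\Lambda},\qquad\Lambda=\log\left(4\sqrt{b/a}\,(2+K/s)\right).$$

*Proof:* For any nonzero $(K+s)$-sparse vector, some filter cancels all but between $1$ and $s$ of its nonzero entries. Such a vector is therefore not in $\ker\Phi$, and so $M\ge K+s$.

Put $m=\lfloor(K+s)/2\rfloor\ge(K+s)/3$. There are at least $(N/(4m))^{m/2}$ index sets of size $m$ whose pairwise intersections have size less than $m/2$ [11]. Define $p(y)=\max_J\|F_Jy\|$. Splitting one of these sets $S$ into blocks of size at most $s$ gives
$$p(\Phi\mathbf 1_S)\le(2+K/s)\sqrt{bs}.$$
For two distinct sets, $\mathbf 1_S-\mathbf 1_{S'}$ has between $s/2$ and $K+s$ nonzero entries. Cancelling just enough to leave at most $s$ gives
$$p(\Phi\mathbf 1_S-\Phi\mathbf 1_{S'})\ge\sqrt{as/2}.$$
By (F4), $6M\Lambda\ge(K+s)\log\frac N{2(K+s)}$. Since $M\ge K+s$, we also have $2M\Lambda\ge(K+s)\log(2e(1+K/s))$. Adding these inequalities proves the claim. ∎

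For fixed $\delta$, this matches the order of (11). If $K\le s$, both bounds are of order $h_s$. If $z=K/s>1$, then $h_K/h_s\ge z/(1+\log z)\ge\sqrt z/2$, so every term of (11) is $O_\delta(K\log(eN/s)/\log(2+z))$.

Applying Proposition 2 with no interference and order $K+s$ also recovers the familiar fact that the hypothesis of [1], with bounded $b/a$, requires on the order of $h_{K+s}$ rows. In the example of Section I-B, Corollary 1 thus uses fewer measurements than any matrix satisfying that hypothesis.

## V. Discussion

We have shown that a Gaussian system can preserve the geometry of its signals after cancellation without embedding the interference accurately. Each interference dimension costs one measurement. The factor $\delta^{-2}$ multiplies only the complexity of the signal set, and uncertainty about the interference subspace adds on the order of $H/\log(2+\delta^2H/w^2)$ measurements.

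Our results have several limits. Unlike the deterministic theorem of [1], Theorem 3 relies on the independence of a Gaussian matrix on orthogonal subspaces, and we have not treated fast structured matrices. The constants are large, and we make no claim about performance at practical sizes. We do not know whether the worst-case noise gain in (8) is optimal. It also remains open whether the filters of Corollary 1 can be found in polynomial time outside the range of Corollary 2.
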